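# Exact Coordination on Lie Groups: Blind Agents Reproduce Every Full-State Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind agents on a connected Lie group $G$ measure a single number, the value of a synchronization cost. This paper proves that one number is as good as the full state. Every compactly supported diffeomorphism of the relative configurations that is compactly isotopic to the identity is *exactly* the time-one map of a smooth memoryless feedback of time and cost. One feedback serves a continuum of unknown weighted graphs. Three or more agents which differ only in their gains can do the same with one common feedback if and only if the Lie algebra of $G$ is perfect. These results follow from a general theorem on static output feedback. For analytic driftless systems on compact manifolds, it shows that exact controllability on the diffeomorphism group is equivalent to controllability together with observability. The results are applied to $SO(3)$ and $SE(3)$.

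## I. Introduction

Synchronization algorithms on manifolds normally feed back relative states, see [2], [3]. Taringoo [1] studied how much coordination survives when the agents are *blind* and receive only the value of a common cost $J$. He showed that extremum seeking with distinct dither frequencies gives local, approximate synchronization. Related methods treat submanifolds and nonholonomic systems [4], [5], global optimization by hybrid logic or random dithers [6], [7], and broadcast control [8]. In these works the closed loop approximates an optimization algorithm for the measured cost. They leave open which collective motions blind agents can perform at all.

This paper answers that question. A *blind law* is a smooth feedback $u=k(t,J)$, with no observer, memory or randomness. We prove the following.

1. On any connected Lie group, and for any proper smooth cost minimized exactly at synchronization, blind laws realize the time-one map of every compactly supported time-dependent vector field on the relative configurations. The equality is exact and holds for all initial conditions. Local minima of the cost play no role.
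2. One law does this simultaneously for a compact finite-dimensional family of costs, for instance for unknown graphs with unknown weights.
3. For three or more agents, individual programs, such as the distinct frequencies of [1], can be replaced by distinct unknown gains and a common program exactly when $[\mathfrak g,\mathfrak g]=\mathfrak g$.
4. An analytic driftless system on a compact connected manifold, with nonconstant output, realizes every diffeomorphism isotopic to the identity by static time-varying output feedback if and only if it is controllable and observable.

The closest result is due to Agrachev and Caponigro [9], who proved exact controllability on the diffeomorphism group by *full state* feedback. With finitely many open-loop inputs, diffeomorphisms and continuum ensembles are in general controlled only approximately, see [10]–[13]. Coron [14] used time-varying output feedback for local stabilization of controllable and observable systems. Ito and Dong [15] steer Gaussian measures through one-dimensional projections of the state. To our knowledge, exact realization of arbitrary diffeomorphisms from a partial observation is new.

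There are two difficulties. A blind law is a function of two variables, while the target depends on all the state variables. Moreover, the unmeasured variables are revealed only by moving, so the infinitely many corrections needed for exactness must use probing motions whose sizes decay rapidly. We produce each Fourier mode by Lie brackets whose length is independent of the frequency, at a price polynomial in the frequency and in the inverse size of the probing motion. An iteration of Nash–Moser type [16] then converges on a small ball, and a commutator argument in the style of Epstein and Thurston [17], [18] makes the result global. Lie brackets and Fourier series are also combined in [19], for an exact realization problem in renormalization.

Section II formulates the general problem. Section III verifies its hypotheses for agents on Lie groups. Section IV proves the main results, and Sections V and VI give examples.

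## II. Preliminaries and problem formulation

### A. Blind feedback systems on manifolds

Smooth means $C^\infty$. Let $Q$ be a connected manifold of dimension $d\ge1$. Let $\Theta$ be a compact set of unknown parameters in a finite-dimensional vector space $E$, where $E=\{0\}$ is allowed. Put $M=E\times Q$, $D=\dim M$ and $\Omega=\Theta\times Q$. Consider the smooth system

$$\dot x=\sum_{i=1}^r u_iX_i(\theta,x),\qquad y=h(\theta,x)\in\mathbb R^{r'},\tag{1}$$

where $h|_\Omega$ is proper. The $X_i$ are regarded as *vertical* vector fields on $M$, that is, fields tangent to the fibres $\{\theta\}\times Q$. The flow of $X$ is denoted by $e^{tX}$, and $P^*X$ is the field with flow $P^{-1}e^{tX}P$.

**Definition 1.** A *blind law* is a map $k\in C_c^\infty((0,1)\times\mathbb R^{r'};\mathbb R^r)$. The time-one map of (1) with $u=k(t,y)$ is denoted by $\Phi_k$, and $\Gamma$ is the set of all $\Phi_k|_\Omega$.

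By properness, $\Phi_k$ is defined on a neighborhood of $\Omega$. Concatenation and time reversal show that $\Gamma$ is a group. It contains the flows of $\sum_i\varphi_i(h)X_i$ for $\varphi_i\in C_c^\infty(\mathbb R^{r'})$.

**Definition 2.** For an open set $U\subset M$, $\mathcal D(U)$ is the group of time-one maps of smooth time-dependent vertical fields with compact support in $U$.

**Theorem 1** (Rybicki [20]; for $E=\{0\}$ see Thurston [18]). *Every element of $\mathcal D(U)$ is a finite product of commutators of elements of $\mathcal D(U)$.*

The problem is whether $F|_\Omega\in\Gamma$ for every $F\in\mathcal D(M)$. The *observation functions* are the components of $h$ and their iterated derivatives along the $X_i$. Our hypotheses are the classical ones of Hermann and Krener [21].

**Assumption 1.**

(i) The $X_i$ and their iterated brackets span the vertical space at every point of $\Omega$.

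(ii) For any two distinct points of $\Omega$, some piecewise constant input, for which both trajectories exist, produces different outputs at some time.

(iii) Every fibre of $\Omega$ contains a point at which the differentials of the observation functions span $T^*M$.

An input can be multiplied by a cutoff in $y$ which equals one along finitely many given trajectories. Hence (i) and Chow's theorem imply that $\Gamma$ is transitive on each fibre of $\Omega$. Likewise, (ii) implies that

$$\text{for } p\ne p' \text{ in }\Omega\text{ there is }P\in\Gamma\text{ with }h(Pp)\ne h(Pp').\tag{2}$$

### B. Compositions of flows

Let $\|\cdot\|_q$ be the $C^q$ norm on a ball of $\mathbb R^D$. We use the standard chain rule estimates, see [16]:

$$\|w\circ(\mathrm{id}+v)\|_q\le C(\|w\|_q+\|w\|_1\|v\|_q)\quad\text{if }\|v\|_1\le1,\tag{3}$$

$$\|w\circ(\mathrm{id}+v)-w\circ(\mathrm{id}+v')\|_q\le C\|w\|_{q+1}\|v-v'\|_q\quad\text{if }\|v\|_q,\|v'\|_q\le1.\tag{4}$$

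In the next two lemmas the data are given on a ball, and the conclusions hold at distance at least one from its boundary.

**Lemma 1.** *Let $\Pi$ and $\Pi'$ be the compositions of the maps $\mathrm{id}+w_\nu$ and $\mathrm{id}+w'_\nu$, $\nu=1,\dots,L$. If $\delta=\sum_\nu(\|w_\nu\|_{q+1}+\|w'_\nu\|_{q+1})$ is small, then*

$$\Big\|\Pi-\mathrm{id}-\sum_\nu w_\nu\Big\|_q\le C\delta^2,\qquad\|\Pi-\Pi'\|_q\le C\sum_\nu\|w_\nu-w_\nu'\|_q.$$

*The smallness threshold and $C$ depend only on $q$ and $D$.*

*Proof.* The partial compositions $\mathrm{id}+v_\nu$ satisfy $v_\nu=v_{\nu-1}+w_\nu\circ(\mathrm{id}+v_{\nu-1})$. By induction $\|v_\nu\|_q\le C\delta$, and (4) gives the first estimate. It also gives

$$\|v_\nu-v'_\nu\|_q\le(1+C\|w_\nu\|_{q+1})\|v_{\nu-1}-v'_{\nu-1}\|_q+C\|w_\nu-w_\nu'\|_q,$$

which implies the second. ∎

**Lemma 2.** *Let $\mathcal P$ be a homogeneous real Lie polynomial of degree $\rho$, and let $R\ge\rho$. There are real numbers $\beta_\nu$ and indices $i_\nu$, depending only on $\mathcal P$ and $R$, such that*

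$$e^{\beta_LtV_{i_L}}\circ\cdots\circ e^{\beta_1tV_{i_1}}-e^{t^\rho\mathcal P(V_1,V_2,\dots)}=O(t^R)$$

*in every $C^q$. The estimate is uniform over families of fields $V_i$ that are bounded with all derivatives.*

*Proof.* Apply Chow's theorem in the free nilpotent group of step $R$. It shows that, modulo terms of degree greater than $R$, the series $\exp\mathcal P$ is a finite product of exponentials of multiples of the generators. The Taylor series of $f\circ e^{tV}$ is $\sum_k t^kV^kf/k!$. The two maps therefore have the same Taylor polynomial of degree $R$ in $t$, and Taylor's formula gives the estimate. ∎

## III. Blind agents on Lie groups

Let $G$ be a connected Lie group of positive dimension with Lie algebra $\mathfrak g$, and let $m\ge2$. As in [1], let $G_c\subset G^m$ be the diagonal, and let $Q$ be the quotient of $G^m$ by its left action. We identify $Q$ with $G^{m-1}$ through $x=(g_1^{-1}g_2,\dots,g_1^{-1}g_m)$. The synchronized configurations form one point $o\in Q$. The left invariant fields $Y\in\mathfrak g^m$ project to $Q$ and span its tangent spaces.

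**Definition 3.** A *cost* is a smooth proper function $J:Q\to[0,\infty)$ with $J^{-1}(0)=\{o\}$.

Up to an additive constant, this is Assumption 1(ii) of [1] together with properness, which is automatic for compact $G$. We consider two models. *Individually programmed* agents obey

$$\dot g_j=g_ju_j,\qquad u_j=k_j(t,J)\in\mathfrak u_j,\tag{5}$$

where each subspace $\mathfrak u_j$ generates the Lie algebra $\mathfrak g$. *Identically programmed* agents obey

$$\dot g_j=c_j\,g_ju,\qquad u=k(t,J)\in\mathfrak g,\tag{6}$$

where the gains $c_j\in\mathbb R$ are distinct and nonzero. Some asymmetry is necessary in (6), since $c_i=c_j$ makes $g_ig_j^{-1}$ constant. Both models have the form (1) with $X_i\in\mathfrak g^m$ and $h=J$.

In (5) the $X_i$ generate $\mathfrak g^m$. For (6) we use the polynomial argument of Li and Khaneja [10]. Recall that $\mathfrak g$ is *perfect* if $[\mathfrak g,\mathfrak g]=\mathfrak g$.

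**Lemma 3.** *Suppose $\mathfrak g$ is perfect. For $X\in\mathfrak g$ and a polynomial $f$ with $f(0)=0$, the field*

$$Y=(f(c_1)X,\dots,f(c_m)X)\tag{7}$$

*is a Lie polynomial in the input fields of (6), with coefficients independent of the gains. In particular these fields generate $\mathfrak g^m$. If $\mathfrak g$ is not perfect and $m\ge3$, then (6) is not controllable on $Q$.*

*Proof.* In a perfect algebra, $X$ is a sum of brackets of any prescribed length $k\ge1$. The same brackets of the input fields give $(c_j^kX)_j$. This proves (7), and interpolation gives all of $\mathfrak g^m$.

In general, the input fields lie in the subalgebra $\mathfrak k=\{(c_jX)_j:X\in\mathfrak g\}+[\mathfrak g,\mathfrak g]^m$. The sum of $\mathfrak k$ and the diagonal has codimension at least $(m-2)\dim(\mathfrak g/[\mathfrak g,\mathfrak g])$. If this number is positive, the orbit of $o$ under the connected subgroup with Lie algebra $\mathfrak k$ has positive codimension in $Q$. This orbit contains every trajectory through $o$. ∎

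**Lemma 4.** *Let $E=\{0\}$ and suppose the $X_i$ generate $\mathfrak g^m$. Then Assumption 1 holds for every cost.*

*Proof.* Condition (i) is clear. If $x\ne x'$, an input which steers $x$ to $o$ steers $x'$ elsewhere. This gives (ii).

For (iii) we adapt the completeness argument of Hartman and Nirenberg [22]. The linear span $\mathcal O$ of the observation functions is stable under the left invariant fields of $Q=G^{m-1}$. Hence

$$K(x)=\{Y\in\mathfrak g^{m-1}:Yf(x)=0\text{ for all }f\in\mathcal O\}$$

depends only on the values of the functions of $\mathcal O$ at $x$. We need a point with $K(x)=0$.

The sets $U=\{J<\varepsilon\}$ shrink to $o$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that $U^{-1}U$ contains no nontrivial one-parameter subgroup. Let $U'$ be the open subset of $U$ on which $\dim K$ is minimal. Suppose that $x\in U'$ and $0\ne Y\in K(x)$.

Orthogonal projection of $Y$ onto $K(\cdot)$ defines a smooth field $Z$ on $U'$. Along the integral curve of $Z$ through $x$, every $f\in\mathcal O$ is constant. Thus $K$ is constant along it, $Z=Y$ there, and the curve is $x\exp(tY)$. At a finite endpoint the values of $\mathcal O$, and therefore $J$ and $K$, are still the same. The endpoint thus lies in $U'$ and the curve continues. Consequently $x\exp(\mathbb RY)\subset U$, which contradicts the choice of $\varepsilon$. ∎

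**Definition 4.** A *regular family* is a compact set $\mathcal J$ of costs which spans a finite-dimensional space $E_0$ and has the following properties. Each $J\in\mathcal J$ has positive definite Hessian at $o$. No nonzero element of $E_0$ has zero Taylor series at $o$. The map $(J,x)\mapsto J(x)$ is proper on $\mathcal J\times Q$.

**Lemma 5.** *Let $\mathcal J$ be a regular family. Assumption 1 holds for (5) with $\Theta=\mathcal J$. If $\mathfrak g$ is perfect, it holds for (6) with $\theta=(J,c)\in\mathcal J\times I_1\times\dots\times I_m$, where the $I_j\subset\mathbb R\setminus\{0\}$ are disjoint compact intervals.*

*Proof.* We treat (6). For (5), omit the steps concerning $c$ and let $Y$ range over $\mathfrak g^m$. Condition (i) follows from Lemma 3.

Suppose no input distinguishes $(J,c,x)$ from $(J',c',x')$. Apply Lemma 3 and Chow's theorem to the distinct values $\gamma$ among the $2m$ gains. They show that the solutions of $\dot P_\gamma=\gamma P_\gamma u$ in $G$ can be steered independently. If $c'_j\ne c_j$, then $c_j'$ differs from all the other $2m-1$ gains. We can then steer $x$ to $o$ and choose $P_{c'_j}$ so that $x'$ does not arrive at $o$, a contradiction. Hence $c=c'$. Steering $x$ to $o$ now shows that $x=x'$, and controllability gives $J=J'$. This proves (ii).

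We verify (iii) at $(J,c,o)$. Let $(\delta J,\delta c,v)$ be a tangent vector annihilated by the differentials of all observation functions, and let $Y$ be as in (7). Every element of $E_0$ is critical at $o$, so differentiating $Yh$ gives $\operatorname{Hess}J(v,Y)=0$. The vectors $Y(o)$ span $T_oQ$, and hence $v=0$.

At $o$ we have $Y^2h=\operatorname{Hess}J(Y,Y)$. Differentiating this function gives

$$\operatorname{Hess}\delta J(Y,Y)+2\operatorname{Hess}J(Y,\delta Y)=0,\qquad\delta Y=(f'(c_i)\,\delta c_i\,X)_i .$$

Fix $j$ and $X\ne0$. By Hermite interpolation we may take $f(c_i)=\delta_{ij}$ and $f'(c_i)=\lambda\delta_{ij}$ with $\lambda$ arbitrary. Then $\delta Y=\lambda\,\delta c_jY$ and $Y(o)\ne0$, so $\delta c_j=0$.

Finally, all iterated derivatives of $\delta J$ along the $X_i$ vanish at $o$. By (i) the Taylor series of $\delta J$ is zero, and therefore $\delta J=0$. ∎

## IV. Exact realization by blind feedback

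We return to the general system (1) under Assumption 1, and fix $\theta_0\in\Theta$.

The points of this fibre at which (iii) holds form a nonempty open subset of it. The functions $X_ih$ cannot all vanish on that subset. Otherwise, by (i), all observation functions would be locally constant on it. So we may choose such a point $p_0$ with, say, $X_1h(p_0)\ne0$.

Change the output coordinates linearly, and replace $X_i$ by $X_i+CX_1$ for $i>1$ with $C$ large. These changes preserve $\Gamma$, and they allow us to assume that

$$\text{every component of every }X_ih(p_0)\text{ is nonzero.}\tag{8}$$

We work in product coordinates, on small concentric balls $B\Subset B_1\Subset B_2$ about $p_0$ in $M$. Fix $\chi\in C^\infty_c(\mathbb R^{r'})$ equal to one near $h(\overline B_2)$.

### A. Generation of oscillating vector fields

The following identity performs a multiplication by means of brackets. It is a second difference of double brackets, similar to the "differentiators" of Billig and Futorny [23].

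**Lemma 6.** *For vector fields $X,Y$, a function $f$ and $\varphi\in C^\infty(\mathbb R)$,*

$$[\varphi(f)X,[f^2X,Y]]-2[f\varphi(f)X,[fX,Y]]+[f^2\varphi(f)X,[X,Y]]=-4\varphi(f)(Xf)(Yf)X.$$

*Proof.* Put $Z_k=[f^kX,Y]$. Then

$$Z_1-fZ_0=-(Yf)X,\qquad Z_2-2fZ_1+f^2Z_0=0.$$

Bracketing the second relation with $X$ gives

$$[X,Z_2]-2f[X,Z_1]+f^2[X,Z_0]=-2(Xf)(Yf)X.$$

Expand the three outer brackets in the statement by $[\psi(f)X,Z]=\psi(f)[X,Z]-\psi'(f)(Zf)X$. The first terms add up to $-2\varphi(f)(Xf)(Yf)X$. In the second terms $\varphi'$ cancels, leaving $2\varphi(f)\big((Z_1-fZ_0)f\big)X$, which has the same value. ∎

Choose observation functions $z=(z_1,\dots,z_D)$ which are coordinates near $p_0$. Let $\ell\ge1$ bound the number of derivatives in each of them. For small $\eta>0$, define $z^\eta$ by replacing each derivative $X_i$ with the difference quotient

$$f\mapsto\eta^{-1}\big(f\circ e^{\eta\chi(h)X_i}-f\big).$$

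Then $z^\eta\to z$ in $C^\infty$ near $\overline B_2$ as $\eta\to0$. If $B_2$ and $\eta$ are small, $z^\eta$ embeds $\overline B_2$ in a cube of side less than $2\pi$, with uniform bounds on the derivatives of $z^\eta$ and of its inverse.

Call a composition of at most $\ell$ maps $e^{\eta\chi(h)X_i}$ a *probe*. The components of $z^\eta$ are linear combinations, with coefficients $O(\eta^{-\ell})$, of functions

$$f_\kappa=h_\kappa\circ P_\kappa,\qquad\kappa=1,\dots,K.$$

Here $h_\kappa$ is a component of $h$, $P_\kappa$ is a probe, and $K$ is fixed. Adding one function to the list, we arrange that $P_K=\mathrm{id}$. For each $i$ put $T_\kappa=P_\kappa^*X_i$ and

$$\mu_i^\eta=\prod_{\kappa=2}^K(T_\kappa f_\kappa)(T_{\kappa-1}f_\kappa).$$

As $\eta\to0$, this function converges in $C^\infty$ to $\prod_{\kappa\ge2}(X_ih_\kappa)^2$. By (8) it is bounded away from zero on $B_2$ when $B_2$ and $\eta$ are small.

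By (i), finitely many brackets of the $X_i$ form a vertical frame on $B_2$. Repeated use of $g[X_i,Y]=[X_i,gY]-(X_ig)Y$ expresses any vertical field $v$ as a fixed finite sum

$$v=\sum_\alpha\mathcal A_\alpha\big(g_\alpha X_{i(\alpha)}\big).\tag{9}$$

For a fixed integer $s\ge1$, each $\mathcal A_\alpha$ is a composition of at most $s$ operators $\operatorname{ad}X_i$. Each function $g_\alpha$ is obtained from $v$ by a linear differential operator of order at most $s$.

Given $N\ge1$, an *elementary field* is a field on $B_2$ of the form

$$W=\mathcal A_\alpha\big(\tau(\xi\cdot z^\eta)\,\mu^\eta_{i(\alpha)}X_{i(\alpha)}\big),\qquad\tau\in\{\cos,\sin\},\quad\xi\in\mathbb Z^D,\quad|\xi|\le N.$$

It satisfies $\|W\|_q\le CN^{q+s}$. Here and below, constants may depend on orders of differentiation and on fixed exponents. They never depend on $N$, $\eta$, $\xi$ or $v$.

**Lemma 7.** *Put $\Lambda=N\eta^{-\ell}$.*

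*(a) For every smooth vertical field $v$ on $\overline B$, there is a sum $V=\sum_\nu b_\nu W_\nu$ of at most $CN^D$ elementary fields such that, with norms on $\overline B$,*

$$|b_\nu|\le C\|v\|_s,\qquad\|v-V\|_s\le CN^{3s+D-q}\|v\|_q\quad(q>3s+D).$$

*(b) Every elementary field equals $\mathcal P(V_1,V_2,\dots)$ on $B_2$, where $\mathcal P$ belongs to a fixed finite list of homogeneous Lie polynomials. Each argument has the form $P^*(\varphi(h)X_i)$, where $P$ is a probe, $\operatorname{supp}\varphi\subset\operatorname{supp}\chi$, and $\|\varphi\|_{C^q}\le C\Lambda^q$ for all $q$.*

*Proof.* (a) Extend $v$ to a field supported in $B_1$ by a linear operator which is bounded in every $C^q$ [24], and apply (9). Regard $g_\alpha/\mu^\eta_{i(\alpha)}$ as a compactly supported function of $z^\eta$, and expand it in a Fourier series. Its coefficients are bounded both by $C\|v\|_s$ and by $C|\xi|^{s-q}\|v\|_q$. The field associated with a frequency $\xi\ne0$ has $C^s$ norm at most $C|\xi|^{2s}$. Keep the terms with $|\xi|\le N$ and sum the bounds for the others.

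(b) Observe that $\varphi(f_\kappa)T_\kappa=P_\kappa^*(\varphi(h_\kappa)X_i)$. Start with $Y=\varphi_1(f_1)T_1$. For $\kappa=2,\dots,K$, apply Lemma 6 with $(f,X,\varphi)=(f_\kappa,T_\kappa,\varphi_\kappa)$, each time taking the previous result as $Y$. This expresses

$$(-4)^{K-1}\Big(\prod_{\kappa=1}^K\varphi_\kappa(f_\kappa)\Big)\mu_i^\eta X_i$$

as a homogeneous Lie polynomial of degree $2K-1$.

Now $\xi\cdot z^\eta=\sum_\kappa\lambda_\kappa f_\kappa$ with $|\lambda_\kappa|\le C\Lambda$. By the addition formulas, $\tau(\xi\cdot z^\eta)$ is a fixed signed sum of products of the above kind, in which $\varphi_\kappa$ is $\cos(\lambda_\kappa\,\cdot)$ or $\sin(\lambda_\kappa\,\cdot)$. Apply $\mathcal A_\alpha$ to the resulting sum. Finally, multiply every function of $h$ that occurs, including the constant one, by $\chi$. This changes nothing on $B_2$. ∎

### B. Convergence of the iteration on a ball

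The next lemma reduces an error almost quadratically, using a law that is small in a prescribed norm. Put $s_0=2D+3s+2$.

**Lemma 8.** *For every $j\ge1$ there is an integer $a_j\ge2s_0+2$ with the following property. Let $a\ge a_j$ and $\bar q\ge s_0$, and let $N$ be sufficiently large in terms of $j,a,\bar q$. For every smooth vertical $v$ on $\overline B$ with $\|v\|_s\le N^{-a}$, there is a blind law $k$, supported in $(0,1)\times\operatorname{supp}\chi$ and with $\|k\|_{C^j}\le N^{-1}$, such that $v'=\Phi_k\circ(\mathrm{id}+v)-\mathrm{id}$ satisfies*

$$\|v'\|_s\le N^{s_0}\big(N^{-2a}+N^{-q}\|v\|_q\big),\qquad\|v'\|_q\le2\|v\|_q+N^q\tag{10}$$

*for $s_0\le q\le\bar q$.*

*Proof.* Take $\eta=N^{-D(j+1)-2}$, so that $\Lambda$ is a fixed power of $N$. Let $\rho_0$ be the largest degree in Lemma 7(b). Choose $a_j\ge 2s_0+2$ so large that

$$N^{-a_j/\rho_0}\Lambda^j\le\eta.\tag{11}$$

Let $V=\sum_\nu b_\nu W_\nu$ be given by Lemma 7(a).

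*Step 1: the ideal correction.* Let $\Pi$ be the composition of the flows $e^{-b_\nu W_\nu}$. Dilate the coordinates by the factor $N$. For each $q$, the $C^q$ norms of the fields $b_\nu W_\nu$ then add up to at most $C\sigma$, where $\sigma=N^{D+s+1-a}\to0$. Apply Lemma 1 and return to the original coordinates. On $B_1$ and for $q\ge1$ we obtain

$$\|\Pi-\mathrm{id}\|_q\le C\sigma N^{q-1},\qquad\|\Pi-\mathrm{id}+V\|_q\le C\sigma^2N^{q-1}.\tag{12}$$

*Step 2: replacement by available flows.* Write $W_\nu=\mathcal P(V_1,V_2,\dots)$ as in Lemma 7(b), with $\mathcal P$ of degree $\rho$. Then

$$-b_\nu W_\nu=\pm t^\rho\,\mathcal P(V_1/\Lambda,V_2/\Lambda,\dots),\qquad t=\Lambda|b_\nu|^{1/\rho}\le C\eta,$$

by (11). In coordinates dilated by $\Lambda$, the fields $V_i/\Lambda$ are bounded with all derivatives.

Replace each factor of $\Pi$ by the product given by Lemma 2, and call the resulting composition $\Psi$. In the dilated coordinates, each factor and its replacement are $\mathrm{id}+O(\eta)$, and they differ by $O(\eta^R)$. There are at most $CN^D$ factors, and $N^D\eta\to0$. Lemma 1 therefore gives, in the original coordinates,

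$$\|\Psi-\Pi\|_{\bar q}\le CN^D\eta^R\Lambda^{\bar q}\le N^{-2a}\quad\text{on }B_1,\tag{13}$$

once $R$ is fixed large enough in terms of $j,a,\bar q$.

*Step 3: the law.* Each flow occurring in $\Psi$ has the form

$$P^{-1}\circ e^{\beta|b_\nu|^{1/\rho}\varphi(h)X_i}\circ P,$$

with $P$ a probe. Hence $\Psi$ is a composition of $L\le CN^D$ flows $e^{\psi_\iota(h)X_{i_\iota}}$. By (11) and the definition of a probe, $\|\psi_\iota\|_{C^j}\le C\eta$.

Fix $\zeta\in C_c^\infty(0,1)$ with integral one, let $\mathbf e_i$ be the standard basis of $\mathbb R^r$, and set

$$k(t,y)=\sum_{\iota=1}^LL\,\zeta(Lt-\iota+1)\,\psi_\iota(y)\,\mathbf e_{i_\iota}.$$

Then $\Phi_k=\Psi$ on $B_1$, and $\|k\|_{C^j}\le CL^{j+1}\eta\le CN^{-2}\le N^{-1}$.

*Step 4: the new error.* Put $w=\Psi-\mathrm{id}$. By (12) and (13), $\|w\|_q\le C\sigma N^{q-1}$ for $1\le q\le\bar q$. We have

$$v'=(v-V)+(V+w)+\big(w\circ(\mathrm{id}+v)-w\big).$$

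By Lemma 7(a), (12), (13) and (4), the $C^s$ norms of the three terms are at most

$$CN^{3s+D-q}\|v\|_q,\qquad CN^{2D+3s+1-2a},\qquad CN^{D+2s+1-2a}.$$

This proves the first inequality in (10). By (3),

$$\|v'\|_q\le\|v\|_q+C\sigma\big(N^{q-1}+\|v\|_q\big),$$

which proves the second. ∎

**Proposition 1.** *If $F\in\mathcal D(B)$ is sufficiently $C^\infty$-close to the identity, then some element of $\Gamma$ coincides with $F$ on $B\cap\Omega$.*

*Proof.* For an integer $a\ge a_1$, let $j(a)$ be the largest $j\le a$ with $a_j\le a$. Then $j(a)\to\infty$. Let $N(a)\ge2$ be a threshold in Lemma 8 for $j=j(a)$ and $\bar q=20(a+1)$. Consider the condition

$$H(a,N):\qquad N\ge N(a),\quad\|v\|_s\le N^{-a},\quad\|v\|_{20a}\le N^{18a}.$$

If $F$ is close to the identity, then $v=F^{-1}-\mathrm{id}$ satisfies $H(a_1,N(a_1))$.

Suppose $H(a,N)$ holds. Apply Lemma 8 and put $N'=N^{5/4}$. Since $a\ge2s_0+2$, (10) with $q=20a$ gives

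$$\|v'\|_s\le2N^{s_0-2a}\le(N')^{-(a+1)},\qquad\|v'\|_{20a}\le3N^{20a}\le(N')^{18a}.$$

Thus $v'$ satisfies $H(a,N')$, and the step can be repeated.

By (10) with $q=\bar q$, the ratio $\varrho=\|v\|_{20(a+1)}/N^{18(a+1)}$ obeys $\varrho'\le\varrho/2+1/N$. After finitely many steps, therefore, $H(a+1,N)$ holds. At that moment we increase $a$ by one and continue, performing at least one step for each value of $a$.

This produces laws $k_1,k_2,\dots$ and numbers $N_{\nu+1}=N_\nu^{5/4}$ such that

$$\Phi_{k_\nu}\circ\dots\circ\Phi_{k_1}\circ F^{-1}\to\mathrm{id}\quad\text{on }\overline B.$$

For every fixed $j$, we have $\|k_\nu\|_{C^j}\le1/N_\nu$ for all large $\nu$.

Run $k_\nu$ on the interval $[1-2^{1-\nu},1-2^{-\nu}]$, with its speed multiplied by $2^\nu$. For large $\nu$, the $C^j$ norm of this piece is at most $2^{\nu(j+1)}/N_\nu$, which is summable. The pieces therefore add up to a smooth function supported in $[0,1]\times\operatorname{supp}\chi$. Compressing time into $[1/3,2/3]$ gives a blind law $k$. On $\Omega$, the map $\Phi_k$ is the pointwise limit of the finite compositions. Since $F$ preserves $B\cap\Omega$, we get $\Phi_k=F$ there. ∎

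### C. Exactness of solutions on the whole manifold

Proposition 1 gives no information outside $B$. We remove this defect by constructing one element of $\Gamma$ with small support. Supports and neighborhoods in the next proof are taken in $\Omega$, with the distance induced by a complete Riemannian metric on $M$.

**Lemma 9.** *Some $A\in\Gamma$ has compact support in $B\cap\Omega$ and moves a point of the fibre of $\theta_0$.*

*Proof.* Let $S_0=\{p\in\Omega:|h(p)-h(p_0)|\le1\}$, a compact set. For each $p\in S_0\setminus B$, (2) provides a function $\psi=\varphi\circ h\circ P$, with $P\in\Gamma$ and $\varphi\in C_c^\infty$, which equals one near $p_0$ and zero near $p$. By compactness, finitely many such functions $\psi_\kappa=\varphi_\kappa\circ h\circ P_\kappa$, $\kappa=1,\dots,n$, have compact supports $S_\kappa$ satisfying

$$S_0\cap S_1\cap\dots\cap S_n\subset B.$$

Choose $\varepsilon>0$ such that the intersection of the closed $\varepsilon$-neighborhoods of these sets is still contained in $B$.

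Let $U$ be a connected open neighborhood of $p_0$ in its fibre on which every $\psi_\kappa$ equals one. By (8) there is $p_1\in U$ with $h(p_1)\ne h(p_0)$. We construct $A_0,\dots,A_n\in\Gamma$, each equal to the identity near $p_1$ but not on all of $U$.

Take $A_0=e^{t\varphi_0(h)X_1}$ with $t\neq0$ small. Here $\varphi_0(h)$ is supported in $S_0$, equals one at $p_0$, and vanishes near $p_1$.

Suppose $A=A_{\kappa-1}$ has been constructed. The fields $Z_i=P_\kappa^*(\varphi_\kappa(h)X_i)$ have flows in $\Gamma$ and are bracket generating on $U$. If $A^*Z_i=Z_i$ on $U$ for all $i$, then $A$ fixes every point reachable from $p_1$ along these fields within $U$. By Chow's theorem this is all of $U$, a contradiction. So some $Z=Z_i$ differs from $A^*Z$ at a point of $U$. For all small $t\ne0$, the map

$$A_\kappa=e^{-tZ}A^{-1}e^{tZ}A=e^{-tZ}e^{tA^*Z}$$

moves that point and is the identity near $p_1$. The two expressions for $A_\kappa$ show that

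$$\operatorname{supp}A_\kappa\subset\big(\operatorname{supp}A\cup e^{-tZ}\operatorname{supp}A\big)\cap\big(S_\kappa\cup A^{-1}S_\kappa\big).$$

Choose the successive times so small that all the maps $A_\kappa$ and $e^{-tZ}$ displace points by less than $\varepsilon/(n+1)$. Then $\operatorname{supp}A_n$ lies within $\varepsilon$ of every $S_\kappa$, and hence in $B$. ∎

We can now prove the main result.

**Theorem 2.** *Under Assumption 1, for every $F\in\mathcal D(M)$ there is a blind law $k$ such that*

$$\Phi_k(\theta,x)=F(\theta,x)\qquad\text{for all }\theta\in\Theta,\ x\in Q.$$

*Proof.* Fix $\theta_0$ and $B$ as above. Let $\mathcal N$ be the subgroup of $\Gamma$ consisting of the maps with compact support in $B\cap\Omega$.

Let $F\in\mathcal D(B)$ be near the identity, and let $\Psi\in\Gamma$ agree with it on $B\cap\Omega$, as in Proposition 1. For $A\in\mathcal N$ we have $FAF^{-1}=\Psi A\Psi^{-1}$ on all of $\Omega$, whatever $\Psi$ does outside $B$. Maps near the identity generate $\mathcal D(B)$. Hence $\mathcal D(B)$ normalizes $\mathcal N$.

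Let $A\in\mathcal N$ move a point $p$ of the fibre of $\theta_0$, as in Lemma 9. Choose a ball $U\subset B$ about $p$ in $M$ with $A(U\cap\Omega)\cap U=\emptyset$, and let $F,F'\in\mathcal D(U)$. Then

$$[F,A]=F\circ(AF^{-1}A^{-1})\in\mathcal N.$$

The second factor is supported outside $U$, so it commutes with $F$ and $F'$. Therefore, on $\Omega$,

$$[F',F]=[F',[F,A]]\in\mathcal N .$$

By Theorem 1, $\mathcal D(U)|_\Omega\subset\Gamma$.

The group $\Gamma$ is transitive on the fibre, and its elements extend to fibre-preserving diffeomorphisms near $\Omega$. By conjugation, every point of the fibre has a neighborhood $U'\subset M$ with $\mathcal D(U')|_\Omega\subset\Gamma$. The parameter $\theta_0$ was arbitrary, and $M\setminus\Omega$ trivially has the same property. So open sets with this property cover $M$.

It remains to apply the usual fragmentation argument. Let $V_t$ generate $F\in\mathcal D(M)$. Take a finite partition of unity $\chi_1,\dots,\chi_n$ on its support, with compact supports subordinate to the cover. After subdividing time, we may assume that the time interval is short. Let $F_\kappa$ be the flow of $(\chi_1+\dots+\chi_\kappa)V_t$, with $F_0=\mathrm{id}$. The isotopy $F_{\kappa-1}^{-1}F_\kappa$ is supported close to $\operatorname{supp}\chi_\kappa$, and hence in one set of the cover. Its endpoint thus restricts to an element of $\Gamma$. The product of these endpoints is $F$. ∎

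**Theorem 3.** *Let $G$ be a connected Lie group and let $Q$ be the relative configuration space of $m\ge2$ agents.*

*(a) For every cost $J$ and every $F\in\mathcal D(Q)$, some blind law makes $F$ the time-one map of (5).*

*(b) The same holds for (6) if $\mathfrak g$ is perfect. For $m\ge3$, it holds only if $\mathfrak g$ is perfect.*

*(c) For a regular family $\mathcal J$, one law realizes $F$ in (5) for all $J\in\mathcal J$. If $\mathfrak g$ is perfect, one law realizes $F$ in (6) for all $J\in\mathcal J$ and all gains $c_j\in I_j$, with $I_j$ as in Lemma 5.*

*Proof.* Combine Theorem 2 with Lemmas 3–5. In (c), regard $F$ as an element of $\mathcal D(M)$ by multiplying its generating field by a cutoff in $\theta$ equal to one on $\Theta$. ∎

**Corollary 1.** *Let $G$ be compact. Consider any smooth, $1$-periodic, $G_c$-invariant algorithm $\dot g=V(t,g)$ on $G^m$, which may use the full state. In each affirmative case of Theorem 3, a smooth $1$-periodic feedback $k(t,J)$ produces the same relative configuration as this algorithm at every integer time, from every initial condition.*

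*Proof.* The algorithm projects to $Q$. Realize its time-one map by Theorem 3 and extend the law periodically. ∎

For analytic systems the hypotheses of Theorem 2 are also necessary.

**Theorem 4.** *Let $E=\{0\}$ and let $Q$ be compact and connected. Suppose $Q$, the $X_i$ and $h$ are real analytic, with $h$ nonconstant. Then $\Gamma$ is the group of all smooth diffeomorphisms isotopic to the identity if and only if (1) is controllable and observable, the latter in the sense of Assumption 1(ii).*

*Proof.* For analytic systems, controllability is equivalent to (i), by the theorems of Chow and Nagano [25].

Suppose the system is controllable and observable, and that (iii) fails. Consider a point where the differentials of the observation functions have maximal rank. By the constant rank theorem, two distinct nearby points give the same value to every observation function. The output under a piecewise constant input is analytic in the durations of its pieces, and these values determine its Taylor coefficients. The two points are therefore indistinguishable, a contradiction. Thus Theorem 2 applies.

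Conversely, suppose $\Gamma=\mathcal D(Q)$. Transitivity gives controllability. If $p\ne p'$ are indistinguishable, then by approximation they produce equal outputs under every continuous input. The closed-loop input generated from $p$ is then also the closed-loop input from $p'$. Hence $h(Fp)=h(Fp')$ for all $F\in\Gamma$. But $\mathcal D(Q)$ is transitive on ordered pairs of distinct points, so $h$ is constant, a contradiction. ∎

**Remark 1.** These are existence theorems. The law depends on the target and on the family of admissible systems, although not on the unknown member of that family. We give no bound on its complexity as $m$ grows, and we claim no closeness of trajectories between the sampling times. Since (1) has no drift, any prescribed positive bound on the inputs can be met by lengthening the period.

## V. Example on $SO(3)$

The weighted version of the cost in [1] is

$$J_w(g)=\tfrac12\sum_{i<j}w_{ij}\operatorname{tr}\big((g_i-g_j)^T(g_i-g_j)\big).$$

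Fix $\bar w,\lambda>0$. Let $w$ range over all weights in $[0,\bar w]$ whose graph Laplacian has second smallest eigenvalue at least $\lambda$. This is a compact set. For suitable $\bar w$ and $\lambda$ it includes every connected unweighted graph on $m$ vertices.

Let $J_*$ be the cost with all weights equal to one. The variational characterization of the eigenvalue gives

$$J_w\ge\frac{\lambda}{m}J_*.\tag{14}$$

Thus each $J_w$ vanishes only at $o$ and has positive definite Hessian there. The costs are analytic, so they form a regular family. Moreover, $\mathfrak{so}(3)$ is perfect.

By Corollary 1, there is a single smooth periodic function $k(t,y)\in\mathfrak{so}(3)$ such that

$$\dot g_j=c_j\,g_j\,k\big(t,J_w(g)\big),\qquad j=1,\dots,m,$$

reproduces on $Q$ the gradient flow of $J_*$ at all integer times. This holds for every initial condition, every admissible $w$ and all gains $c_j\in I_j$. The agents behave as if each could see all the others, even when the broadcast cost comes from an unknown sparse graph and has additional local minima.

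## VI. Example on $SE(3)$

Write $g_j=(R_j,b_j)$ with $R_j\in SO(3)$ and $b_j\in\mathbb R^3$, and let

$$J_w(g)=\tfrac12\sum_{i<j}w_{ij}\big(\|R_i-R_j\|_F^2+|b_i-b_j|^2\big),$$

with $w$ as in Section V. This cost is $G_c$-invariant and satisfies (14). Since $J_*$ is proper on $Q$ and nondegenerate at $o$, the family is regular. The algebra $\mathfrak{se}(3)$ is perfect, because $[\mathfrak{so}(3),\mathfrak{so}(3)]=\mathfrak{so}(3)$ and $[\mathfrak{so}(3),\mathbb R^3]=\mathbb R^3$.

Consider any smooth autonomous $G_c$-invariant formation controller and a compact forward invariant subset of $Q$. Cut the projected vector field off outside this subset and apply Theorem 3(c). One periodic law, common to all the rigid bodies, then reproduces that controller exactly at every integer time on the subset, for all admissible weights and gains.

In the plane the situation is different, because $\mathfrak{se}(2)$ is not perfect. By Theorem 3(b), three or more identically programmed agents on $SE(2)$ cannot realize all of $\mathcal D(Q)$. By Theorem 3(a), individually programmed agents can.
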